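# WILKS' THEOREM FOR CROSS-VALIDATED DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Likelihood cross-validation chooses the window of a kernel estimator by maximizing a product of leave-one-out densities. This product is not a likelihood, and the window is not a parameter of the sampling distribution. We show that the windows at which the product is within a fixed factor of its maximum nevertheless form a confidence set. What they cover is the window with the smallest Kullback–Leibler loss for the sample at hand. For the Gaussian kernel and a smooth positive density on a torus, twice the log ratio is asymptotically chi-square, with one degree of freedom per smoothing parameter and no correction factor. For other kernels, and for densities bounded away from zero on an interval, the limit is a multiple of chi-square that does not involve the density. We also find the multiple for rough densities.

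**1. The calibration problem.** Let $x_1,\dots,x_n$ be a random sample from a density $f$. For a probability density $K$ put $K_\lambda(x)=\lambda K(\lambda x)$ and

$$f_{\lambda,n}(x)=\frac1n\sum_j K_\lambda(x-x_j),\qquad L_\lambda=\prod_{i=1}^n\frac1{n-1}\sum_{j\ne i}K_\lambda(x_i-x_j).$$

Habbema, Hermans and van den Broek (1974) and Duin (1976) proposed smoothing with a maximizer $\lambda^*$ of $L_\lambda$. Chow, Geman and Wu (1983) proved the first consistency theorem for this rule. Since the maximum need not be attained, they fixed $0<\tau<1$ (their $\pi$) and worked with the set

$$\Lambda_n=\{\lambda: L_\lambda\ge\tau\sup\nolimits_{\lambda'} L_{\lambda'}\}.$$

For them $\Lambda_n$ is a technical device, and the value of $\tau$ plays no part. But $\Lambda_n$ has the form of a likelihood ratio confidence set. Does it cover anything, and with what probability?

There is no true $\lambda$. There is, however, a best one for the observed sample: the minimizer $\lambda^\circ$ of

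$$D(\lambda)=\int f\log(f/f_{\lambda,n}).$$

It belongs to $\Lambda_n$ exactly when

$$W_n=2\log(L_{\lambda^*}/L_{\lambda^\circ})$$

is at most $2\log(1/\tau)$. If $L$ were a regular likelihood and $\lambda^\circ$ the true parameter, the theorem of Wilks (1938) would give $W_n\Rightarrow\chi^2_1$. Here the factors of $L$ are dependent and $\lambda^\circ$ is random. Even so, we will see that with the Gaussian kernel, and without boundary effects, Wilks' conclusion holds unchanged. Thus $\tau=0.1465$ gives an asymptotic 95% confidence interval for $\lambda^\circ$. The same is true, with the usual count of degrees of freedom, when a whole covariance matrix is cross-validated.

**2. Earlier work on cross-validated smoothing.** Much of the theory of $L_\lambda$ is of first order. Broniatowski, Deheuvels and Devroye (1989) tied consistency to the stability of the sample extremes. Hall (1987) showed how the tails of $f$ and $K$ decide whether $\lambda^*$ asymptotically minimizes Kullback–Leibler loss. Marron (1985) proved optimality for a modified criterion, and Hall, Watson and Cabrera (1987) studied directional data, where there are no tails.

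Two second-order studies are the closest to ours. Van Es (1991) found rates and limit distributions for the selected window, allowing jumps and corners in $f$. His criterion is restricted to a fixed interval, and his centering is deterministic. Hall and Marron (1987) compared *least squares* cross-validation with the random minimizer of integrated squared error. They showed that the difference is asymptotically normal, and that $n$ times the excess loss tends to a multiple of $\chi_1^2$. We borrow their plan of expanding the criterion about the random optimum. Their multiple depends on several functionals of $f$. For more recent local theory of least squares cross-validation see Maillard (2021).

Brewer (2000) and Zhang, King and Hyndman (2006) insert leave-one-out products into Bayes' formula as if they were likelihoods. We know of no earlier coverage theorem for the resulting credible sets, or for $\Lambda_n$. Chi-square limits free of nuisance parameters are familiar in nonparametric testing (Fan, Zhang and Zhang, 2001), but they concern hypotheses about the unknown function, and their degrees of freedom diverge.

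**3. Some heuristics for an information identity.** This section is motivation and is not used in the proofs. Let $\theta$ be a vector of smoothing parameters, let $S$ be the support of $f$, and put $f_\theta=K_\theta*f$.

At the minimizer of $D$, the score $\nabla\log L$ equals the gradient of $\log L+nD$. To leading order this gradient is a centered sum plus a degenerate $U$-statistic, with covariance

$$n\int\frac{\nabla f_\theta\nabla f_\theta^T}{f}+2|S|\int\nabla K_\theta\nabla K_\theta^T. \tag{3.1}$$

The curvature of $-\log L$ should be that of the approximate risk $\frac n2\int(f_\theta-f)^2/f+\frac12|S|\int K_\theta^2$, namely

$$n\int\frac{\nabla f_\theta\nabla f_\theta^T+(f_\theta-f)\nabla^2f_\theta}{f}+|S|\int\{\nabla K_\theta\nabla K_\theta^T+K_\theta\nabla^2K_\theta\}. \tag{3.2}$$

When the variance of the score differs from the curvature, a log likelihood ratio has a weighted chi-square limit (Kent, 1982).

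Now let $K_\theta$ be Gaussian with covariance $\theta$. For smooth $f$ the bias $f_\theta-f$ is nearly linear in $\theta$, so the term in $\nabla^2f_\theta$ drops out. By the semigroup property, $\int K_\theta K_{\theta'}$ depends only on $\theta+\theta'$, and hence

$$\int K_\theta\nabla^2K_\theta=\int\nabla K_\theta\nabla K_\theta^T.$$

So (3.1) and (3.2) agree, as they would for a true likelihood.

**4. Three limit theorems.** Throughout, $S$ is either the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a compact interval. The density $f$ is continuous and strictly positive on $S$, and in the interval case it vanishes off $S$. On a torus, kernels are periodized by summing over integer translates. Each theorem includes the assertion that, with probability tending to one, the maximizer of $L$ and the minimizer of $D$ exist and are unique, and $\Lambda_n$ is convex.

(a) *The Gaussian kernel.* Let $\mathcal L$ be a $k$-dimensional linear space of symmetric $d\times d$ matrices that contains a positive definite matrix. The usual choices are the scalar matrices, the diagonal matrices, and all symmetric matrices. Let $K_H$ be the periodized normal density with covariance $H$, where

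$$H\in\mathcal L,\qquad 0<H\le I_d.$$

The fixed upper bound keeps the kernel from winding many times around the torus. No lower bound is imposed. Define $L_H$, $D(H)$, $H^*$, $H^\circ$, $\Lambda_n$ and $W_n$ as in Section 1.

THEOREM 1. *Let $S=\mathbb T^d$. Suppose that $f$ has square integrable second derivatives, and that no directional derivative of $f$ vanishes identically. Then*

$$W_n\Rightarrow\chi^2_k,\qquad\text{so that}\qquad P(H^\circ\in\Lambda_n)\to P\{\chi_k^2\le2\log(1/\tau)\}.$$

*Moreover $2n\{D(H^*)-D(H^\circ)\}=W_n+o_P(1)$. If $\hat J$ is the Hessian of $-\log L$ at $H^*$, in any fixed linear coordinates on $\mathcal L$, then*

$$\hat J^{1/2}(H^*-H^\circ)\Rightarrow \mathcal N(0,I_k).$$

(b) *Other kernels, and densities with edges.* Now let $d=1$, and let $\lambda$ range over all of $(0,\infty)$. Assume that $K$ is an even $C^3$ probability density with $K(0)>0$, and that $K$ and its first three derivatives decrease faster than every power. Let $\Phi_K$ be its distribution function, and put

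$$q=\int x^2K'(x)^2\,dx\Big/\int K(x)^2\,dx.$$

THEOREM 2. *In each of the two cases below,*

$$W_n\Rightarrow\nu\chi_1^2\qquad\text{and}\qquad 2n\{D(\lambda^*)-D(\lambda^\circ)\}=W_n+o_P(1). \tag{4.1}$$

(i) *$S=\mathbb T$, $f$ is not constant, and $f''\in L_2$. Here $\nu=(2+4q)/5$.*

(ii) *$S$ is an interval and $f$ is Lipschitz on $S$. Here*

$$\nu=2q+\frac{\int_0^\infty\{xK(x)/\Phi_K(x)\}^2\,dx}{2\int_0^\infty\log\{1/\Phi_K(x)\}\,dx}.$$

(c) *Rough densities.* Write $f_\lambda=K_\lambda*f$.

THEOREM 3. *Let $S=\mathbb T$ and let $K$ be the standard normal density. Suppose that $\int(f_\lambda'')^2/f$ is regularly varying as $\lambda\to\infty$, with index $4-2\beta$, where $0<\beta\le2$. Then* (4.1) *holds with*

$$\nu=\frac1{2\beta+1}\left(3+\frac{\beta-1}{1-2^{1-\beta}}\right).$$

*At $\beta=1$ the last fraction is read as $1/\log2$.*

REMARKS.

1. If $K$ is also unimodal with compact support, case (ii) lies within the hypotheses of Chow, Geman and Wu and concerns exactly their set $\Lambda_n$. Its limiting coverage, $P\{\nu\chi_1^2\le2\log(1/\tau)\}$, can be computed from $K$ and $\tau$ alone.

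2. For the Gaussian kernel $q=3/4$, so that $\nu=1$ in case (i) and $\nu\approx1.61$ in case (ii). For $K\propto(1-x^2)_+^4$, case (i) gives $\nu=38/35$.

3. Among normal scale mixtures satisfying our conditions, only the Gaussian kernel has $\nu=1$ in case (i). All others make the chi-square calibration conservative. Indeed, let $s,s'$ be independent copies of the random variance and put $Y=\{2\pi(s+s')\}^{-1/2}$. Then $\int K^2=EY$, while
$$\int x^2K'^2=\int(K+xK')^2=3E\frac{ss'Y}{(s+s')^2}\le\frac34EY,$$
with equality only if $s=s'$ almost surely.

4. In Theorem 1, the loss due to not knowing the best $H$ is asymptotically $\chi^2_k/(2n)$. This is the loss of maximum likelihood in a correct model with $k$ parameters.

5. In Theorem 3, $\nu$ decreases from 4 to 1 as $\beta$ goes from 0 to 2. For example, a piecewise $C^2$ density with corners has $\beta=3/2$ and $\nu\approx1.18$. So the smoothness assumption in Theorem 1 cannot be dropped. On the other hand, $\tau=(0.1465)^4$ gives limiting coverage at least 95% for every $\beta$.

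6. Under the conditions of Theorem 1, normalize $L_H\,dH$ to be a posterior distribution. The proof gives a quadratic expansion of $\log L$ near $H^*$, and shows that elsewhere $L/L_{H^*}$ is smaller than any power of $n$. By Laplace's method, the posterior law of $\hat J^{1/2}(H-H^*)$ is asymptotically standard normal. The usual credible ellipsoids therefore cover $H^\circ$ with their nominal probability in the limit.

7. We make no claim for histograms, for densities that decay to zero, or for the minimizer of expected loss.

**5. Proofs.** We deduce all three theorems from one proposition. In each case we choose a scale $h=h_n$, put $N=h^{-d}$, and use the parameter $\theta$ defined by $H=h^2\theta$ or $\lambda=\theta/h$. Its domain $\Theta\subset\mathbb R^k$ is the positive definite part of $\mathcal L$, or $(0,\infty)$ with $k=1$. The constraint $H\le I_d$ is understood, and it eventually holds on any compact subset of $\Theta$.

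The kernel is now $K_\theta(x)=h^{-d}\varphi_\theta(x/h)$, periodized if $S$ is a torus. In Theorem 1, $\varphi_\theta$ is the normal density with covariance $\theta$. In Theorems 2 and 3, $\varphi_\theta(z)=\theta K(\theta z)$. Define

$$f_\theta=K_\theta*f,\qquad B(\theta)=\int_Sf\log(f/f_\theta),\qquad m=m_\theta=\max(1,\sup K_\theta),$$

$$e_\theta(y)=1-\int_SK_\theta(x-y)\,dx,\qquad v(\theta,\theta')=|S|\int\varphi_\theta\varphi_{\theta'},$$

$$\ell(\theta)=\log L_\theta-\sum_i\log f(x_i),\qquad G(\theta)=\ell(\theta)+nD(\theta).$$

On a torus $e_\theta=0$. The symbols $\nabla$ and $\partial^\gamma$ refer to $\theta$, and always $|\gamma|\le k+2$. The positive constants $c,C$ may change from line to line.

On an interval, both $\ell$ and $-nD$ are at most $n\log(\lambda\sup K/\min_Sf)$. This is below $-n$ when $\lambda$ is less than a suitable constant $\lambda_1>0$. The maxima will turn out to be $-O_P(N)$ with $N=o(n)$, so we discard $\lambda<\lambda_1$ from now on.

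Consider the following conditions.

B1. For some $0<\delta\le1/10$ and all large $n$, $n^{2\delta}\le N\le n^{1-2\delta}$. For each $A$, the sets $\{\theta:nB+m\le AN\}$ eventually lie in one compact subset of $\Theta$.

B2. Locally uniformly in $\theta$,
$$\int_S\{\partial^\gamma(f_\theta-f)\}^2+\int_S|\partial^\gamma e_\theta|=O(N/n).$$

B3. For each $\theta$,
$$nB(\theta)/N\to b(\theta),\qquad (n/N)\operatorname{Cov}\{\nabla\log f_\theta(x_1)\}\to\mathcal I(\theta).$$
The function $r(\theta)=b(\theta)+\frac12v(\theta,\theta)$ is smooth and has a unique minimizer $\theta_0$, where its Hessian $J$ is positive definite.

PROPOSITION. *Assume* B1–B3. *Let $Z\sim\mathcal N(0,\Sigma)$, where*

$$\Sigma=\mathcal I(\theta_0)+2\nabla_\theta\nabla_{\theta'}^Tv(\theta_0,\theta_0).$$

*With probability tending to one, the maximizer $\theta^*$ of $L$ and the minimizer $\theta^\circ$ of $D$ exist and are unique, and $\Lambda_n$ is convex. Furthermore*

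$$\sqrt N(\theta^*-\theta^\circ)\Rightarrow J^{-1}Z,\qquad W_n\Rightarrow Z^TJ^{-1}Z,$$

$$2n\{D(\theta^*)-D(\theta^\circ)\}=W_n+o_P(1),\qquad -\nabla^2\ell(\theta^*)/N=J+o_P(1).$$

PROOF. We use three lemmas, whose proofs come after those of the theorems.

LEMMA 1. *For each $A$ there is a compact subset of $\Theta$ outside which, with probability tending to one, both $\ell$ and $-nD$ are everywhere less than $-AN$.*

LEMMA 2. *On any closed cube in $\Theta$, $\|nD/N-r\|_{C^2}=o_P(1)$ and $\|G\|_{C^2}=O_P(\sqrt N)$.*

LEMMA 3. $\nabla G(\theta_0)/\sqrt N\Rightarrow Z$.

By Lemma 2, both $\ell/N$ and $-nD/N$ converge to $-r$, locally in $C^2$. Let $U$ be any sufficiently small ball about $\theta_0$, and apply Lemma 1 with $A=r(\theta_0)+1$. With probability tending to one, $\ell$ and $-nD$ are strictly concave on $U$, and off $U$ they lie at least $c_UN$ below their values at $\theta_0$. This gives existence, uniqueness and convexity. It also shows that $\theta^*$ and $\theta^\circ$ tend to $\theta_0$ in probability.

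Since $\nabla D(\theta^\circ)=0$, Lemma 2 gives

$$\nabla\ell(\theta^\circ)=\nabla G(\theta^\circ)=\nabla G(\theta_0)+o_P(\sqrt N).$$

Since $\nabla\ell(\theta^*)=0$, the left side also equals $N\{J+o_P(1)\}(\theta^*-\theta^\circ)$. Lemma 3 now gives the limit of $\sqrt N(\theta^*-\theta^\circ)$. Finally, expand $\ell$ about $\theta^*$ and $D$ about $\theta^\circ$. Both $W_n$ and $2n\{D(\theta^*)-D(\theta^\circ)\}$ equal

$$N(\theta^*-\theta^\circ)^TJ(\theta^*-\theta^\circ)+o_P(1).\qquad\square$$

We next record some properties of the kernels that hold over the *whole* parameter range. In Theorem 1, $m\asymp(\det H)^{-1/2}$, because $K_H$ is largest at 0 and

$$1\le\sum_{z\in\mathbb Z^d}\exp(-z^TH^{-1}z/2)\le C.$$

In the other theorems $m\asymp1+\lambda$. In all cases the following hold.

K1. For $x\in S$, $c\le f_\theta(x)\le C$ and $\int_SK_\theta(x-y)^2dy\ge cm$. Also $K_\theta$ has Lipschitz constant at most $Cm^C$.

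K2. For each $\varepsilon>0$, the set $\{K_\theta>m^{-2}\}$ has measure at most $C_\varepsilon m^{\varepsilon-1}$.

K3. For $M\ge2$, the kernels with $m\le M$ can be covered by $M^C$ balls of radius $M^{-3}$ in the supremum norm.

For the lower bounds in K1, note that on a torus $\int K_\theta^2$ is at least 1 and at least its value before periodization. On an interval use $K(0)>0$ and $\lambda\ge\lambda_1$.

For K2, split the kernel before periodization at standardized distance $m^{\varepsilon/d}$ from the origin. The inner part is supported on a set of measure $O(m^{\varepsilon-1})$. The outer part has mass $O(m^{-3})$, and Markov's inequality applies to it.

For K3 and the Lipschitz bound, the least eigenvalue of $H$ is at least $\det H\ge cM^{-2}$. The Fourier series then shows that the derivatives of $K_H(x)$ in $H$ and $x$ are polynomially bounded in $M$. In the scalar case use $|\partial_\lambda K_\lambda|\le C(1+1/\lambda)$ and $|K_\lambda'|\le Cm^2$, together with $|K_\lambda-1|\le C\lambda$ on the circle.

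Finally, with $F(z)=z-\log(1+z)$,

$$B=\int_SF(f_\theta/f-1)f+\int_Se_\theta f\ \ge\ c\int_S(f_\theta-f)^2+c\int_Se_\theta. \tag{5.1}$$

PROOF OF THEOREM 1. Take $h=n^{-1/(d+4)}$, so that $N/n=h^4$. Let $C_\theta$ be the covariance matrix of $\varphi_\theta$, let $f''$ be the Hessian of $f$, and put $g_\theta=\frac12\operatorname{tr}(C_\theta f'')$. The functions $\partial^\gamma\varphi_\theta$ are even and rapidly decreasing. Taylor's formula with integral remainder therefore gives

$$h^{-2}\partial^\gamma(f_\theta-f)\to\partial^\gamma g_\theta\quad\text{in }L_2,$$

locally uniformly in $\theta$. This proves B2. Since $f_\theta\to f$ uniformly and $\int\nabla g_\theta=0$, the limits in B3 exist and are

$$b(\theta)=\frac12\int g_\theta^2/f,\qquad\mathcal I(\theta)=\int\nabla g_\theta\nabla g_\theta^T/f. \tag{5.2}$$

By the hypothesis on directional derivatives, $f$ has nonzero Fourier coefficients at $d$ linearly independent frequencies $z_1,\dots,z_d$. By (5.1) and Parseval's identity,

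$$B\ge c\sum_j\{1-\exp(-2\pi^2z_j^THz_j)\}^2\ge c\|H\|^2.$$

Thus $nB+m\ge cN\{\|\theta\|^2+(\det\theta)^{-1/2}\}$, which proves B1. We also get $b(\theta)\ge c\|\theta\|^2$.

Here $C_\theta=\theta$. So $b$ is a nonnegative quadratic form, and $\nabla^2b=\mathcal I$. Moreover

$$v(\theta,\theta')=w(\theta+\theta'),\qquad w(\theta)=\det(2\pi\theta)^{-1/2}.$$

The Hessian of $w$ is positive definite, because that of $-\log\det$ is. Hence $r$ has a positive definite Hessian everywhere. It also has compact level sets, and B3 follows. Finally,

$$J=\nabla^2b+2(\nabla^2w)(2\theta_0)=\Sigma.$$

All the assertions now follow from the Proposition. $\square$

PROOF OF THEOREM 2. We begin with a calculation common to the scalar cases. Suppose that the limits in B3 have the form

$$b(\theta)=b_0\theta^{-a},\qquad\theta^2\mathcal I(\theta)=\iota\,b(\theta),$$

with $a,b_0>0$. The function $V(\theta)=\frac12v(\theta,\theta)=\frac12|S|\theta\int K^2$ is linear. So $r$ has a unique minimizer $\theta_0$, and there $ab=V$ and $\theta_0^2J=(a+1)V$. Integration by parts gives $\int(K+xK')^2=q\int K^2$, and hence $\theta_0^2\Sigma=(\iota/a+4q)V$. Given B1 and B2, the Proposition therefore yields (4.1) with

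$$\nu=\frac{\Sigma}{J}=\frac{4q+\iota/a}{a+1}. \tag{5.3}$$

PART (i). Take $h=n^{-1/5}$. The derivation of B2 and (5.2) applies, with $C_\theta=\theta^{-2}\int x^2K$. Thus $a=4$ and $\iota=8$. The characteristic function of $K$ satisfies $1-\hat K(t)\ge c\min(1,t^2)$. One nonzero Fourier coefficient of $f-1$ then gives $B\ge c\min(1,\lambda^{-4})$, and B1 follows.

PART (ii). Let $S=[y_0,y_1]$ and take $h=n^{-1/2}$, so that $N/n=h$. On $S$,

$$e_\theta(x)=2-\Phi_K(\lambda(x-y_0))-\Phi_K(\lambda(y_1-x)).$$

Since $f$ is Lipschitz,

$$f_\theta(x)-f(x)\{1-e_\theta(x)\}=\int_SK_\theta(x-y)\{f(y)-f(x)\}\,dy=O(h)$$

locally uniformly in $\theta$, and the same bound holds for its $\theta$-derivatives. Each $\partial^\gamma e_\theta$ is bounded and has $L_1$ norm $O(h)$. This proves B2. By (5.1), $B\ge c/\lambda$ for all $\lambda\ge\lambda_1$, which proves B1.

Substitution in (5.1) gives $B=-\int_S f\log(1-e_\theta)+O(h^2)$. Also

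$$\theta\,\partial_\theta\log f_\theta=-\frac{\theta\,\partial_\theta e_\theta}{1-e_\theta}+O(h),$$

and the mean of this function is $O(h)$. Rescaling at the two endpoints, we obtain

$$\lambda B\to\{f(y_0)+f(y_1)\}\int_0^\infty\log(1/\Phi_K),$$

$$\lambda\operatorname{Var}\{\theta\,\partial_\theta\log f_\theta(x_1)\}\to\{f(y_0)+f(y_1)\}\int_0^\infty(xK/\Phi_K)^2.$$

So $a=1$, and $\iota$ is the second integral divided by the first. Now apply (5.3). $\square$

PROOF OF THEOREM 3. Put $s=\lambda^{-2}$, and let $P_s$ denote convolution with the periodized normal density of variance $s$. Write

$$\dot f_s=\partial_sP_sf=\tfrac12(P_sf)'',\qquad\langle g_1,g_2\rangle=\int g_1g_2/f,\qquad T(s)=\langle\dot f_s,\dot f_s\rangle,$$

and let $\|\cdot\|$ be the corresponding norm. By hypothesis, $T$ is regularly varying at 0 with index $\beta-2$. Since $1/f$ is uniformly continuous, Schur's test gives

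$$|\langle P_tg_1,g_2\rangle-\langle g_1,P_tg_2\rangle|\le\varepsilon(t)\|g_1\|\,\|g_2\|,$$

where $\varepsilon(t)\to0$ as $t\to0$.

Fix $0<y<z\le1$, and apply this with $t=(z-y)s/2$, $g_1=\dot f_{ys}$ and $g_2=\dot f_{(y+z)s/2}$. Then $P_tg_1=g_2$ and $P_tg_2=\dot f_{zs}$, so

$$\langle\dot f_{ys},\dot f_{zs}\rangle/T(s)\to\{(y+z)/2\}^{\beta-2}.$$

Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) gives $T(ys)/T(s)\le2y^{\beta/2-2}$ for all $y\le1$ and small $s$. The ratio above is therefore dominated by the integrable function $2(yz)^{\beta/4-1}$. Since $P_sf-f=s\int_0^1\dot f_{ys}\,dy$,

$$B\sim\tfrac12\|P_sf-f\|^2\sim\tfrac12s^2T(s)\int_0^1\!\!\int_0^1\Big(\frac{y+z}2\Big)^{\beta-2}dy\,dz=\frac{2(1-2^{1-\beta})}{\beta(\beta-1)}\,s^2T(s). \tag{5.4}$$

Thus $B$ is regularly varying in $\lambda$ with index $-2\beta$. It is continuous, and it is bounded below on bounded sets of $\lambda$ because $f$ is not constant. Choose $N=1/h$ to be a solution $\lambda$ of $nB=\lambda$. Then $N=n^{1/(2\beta+1)+o(1)}$ and $b(\theta)=\theta^{-2\beta}$. Potter's bound for $B$ gives B1.

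For $j\ge1$, the function $s^j\partial_s^jP_sf$ is the convolution of $s\dot f_{s/2}$ with a kernel of bounded $L_1$ norm. With (5.4), this gives B2.

The score $\theta\,\partial_\theta\log f_\theta=-2s\dot f_s/P_sf$ has second moment asymptotic to $4s^2T(s)$. Its mean is $-2s\int(f-P_sf)\dot f_s/P_sf=O(B)$, whose square is negligible. Therefore

$$a=2\beta,\qquad \iota/a=(\beta-1)/(1-2^{1-\beta}).$$

Now apply (5.3) with $q=3/4$. $\square$

It remains to prove the lemmas. For $x,y\in S$ put

$$\kappa(x,y)=\frac{K_\theta(x-y)}{f_\theta(x)},\qquad\Delta(x)=\frac1n\sum_j\{\kappa(x,x_j)-1\},\qquad u(y)=\int_S\kappa(x,y)f(x)\,dx-1.$$

Let $\Delta^i$ be the corresponding average over $j\ne i$. Then $\Delta$ is the mean of the $\Delta^i$. With $Y=\sum_i\log(f_\theta/f)(x_i)+nB$,

$$\ell=-nB+Y+\sum_i\log\{1+\Delta^i(x_i)\},\qquad-nD=-nB+n\int_S\log(1+\Delta)f. \tag{5.5}$$

The linear parts of the last terms are

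$$n\int_S\Delta f=\sum_ju(x_j),\qquad\sum_i\Delta^i(x_i)=\sum_ju(x_j)+Q,$$

where

$$Q=\frac1{n-1}\sum_{i\ne j}\kappa_0(x_i,x_j),\qquad\kappa_0(x,y)=\kappa(x,y)-1-u(y).$$

The variables $Y$ and $u(x_j)$ are centered, and $\kappa_0$ has mean zero in each argument separately. Also

$$u(y)=\int_SK_\theta(x-y)\{f(x)/f_\theta(x)-1\}\,dx-e_\theta(y). \tag{5.6}$$

We use two moment inequalities, valid for $p\ge2$ (Hall and Heyde, 1980, Chapter 2). By Rosenthal's inequality, a sum of independent centered variables, each bounded by $t$ and with total variance $\sigma^2$, has $L_p$ norm at most $C_p(\sigma+t)$. By Burkholder's inequality for the Doob martingale, a symmetric function $X$ of the sample satisfies

$$\|X-EX\|_p\le C_p\sqrt n\,\|X-X'\|_p, \tag{5.7}$$

where $X'$ is obtained by replacing $x_1$ with an independent copy $x_1'$.

Write $X\prec t$ if $\|X\|_p\le C_{p,\varepsilon}n^\varepsilon t$ for all $p<\infty$ and $\varepsilon>0$, uniformly in the parameters under consideration. Such bounds can be multiplied, and they pass to maxima over polynomially many indices.

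PROOF OF LEMMA 1. We treat moderate and very small windows separately.

PART (i): $m\le n^{1+\delta}$. Put $\eta=(m/n)^{1/2}$ and $\mu=\min(m,n^2/m)$. By (5.1), (5.6) and Young's inequality, the bounded functions $\log(f_\theta/f)$ and $u$ have variance $O(B)$. Hence

$$|Y|+\Big|\sum_ju(x_j)\Big|\prec1+\sqrt{nB}.$$

We have $\kappa\le Cm$, and the integral of $\kappa$ in either argument is bounded. Rosenthal's inequality, with K1 and a polynomial grid of points $x$, gives

$$\max_i\sup_x|\Delta^i(x)|\prec\eta+\eta^2,\qquad\frac1n\sum_{i\ne1}\kappa(x_i,x_1)\prec1+\eta+\eta^2. \tag{5.8}$$

Let $\omega$ be any Lipschitz function with $\omega(0)=0$ and $|\omega'(z)|\le C\min(|z|,1)$. Put

$$U_1=\sum_i\omega(\Delta^i(x_i)),\qquad U_2=n\int_S\omega(\Delta)f.$$

Replacing $x_1$ by $x_1'$ changes $\Delta(x)$ and each $\Delta^i(x)$ by at most $\{\kappa(x,x_1)+\kappa(x,x_1')\}/(n-1)$. It changes the term $i=1$ of $U_1$ by an amount $\prec\eta+\eta^2$. By (5.8), the total changes in $U_1$ and $U_2$ are $\prec\eta(1+\eta)^3$. The change in $Q$ consists of four conditionally centered sums, each $\prec\eta+\eta^2$. Thus (5.7) gives

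$$|Q|+|U_1-EU_1|+|U_2-EU_2|\prec\sqrt m\,(1+\eta)^3\le C\mu^{4/5}. \tag{5.9}$$

For the last inequality when $m>n$, note that its left side is $O(n^{0.7})$ while $\mu\ge n^{0.9}$.

Now take $\omega(z)=\frac14\min(z^2,1)$, for which $\log(1+z)\le z-\omega(z)$. Once $m$ exceeds a constant, K1 gives $E\Delta(x)^2\ge c\eta^2$. Also $E\Delta(x)^4\le C(\eta^4+\eta^6)$. By the Paley–Zygmund inequality,

$$E\omega(\Delta(x))\ge c\,\frac{\min(\eta^2,1)}{1+\eta^2},$$

and the same holds for $\Delta^i$. So $EU_1$ and $EU_2$ are at least $c\mu-C$. By (5.5),

$$\ell\le-nB+Y+\sum_ju(x_j)+Q-U_1,\qquad-nD\le-nB+\sum_ju(x_j)-U_2.$$

Apply K3 with $M=n^{10}$, and choose one kernel with $m\le n^{1+\delta}$ from each ball that contains one. Within a ball, the two right sides above, and $nB$ and $\mu$, vary by $o(1)$. A union bound shows that, with probability tending to one, for all $\theta$ with $m\le n^{1+\delta}$,

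$$\max(\ell,-nD)\le-nB-c\mu+n^{\delta/6}(\sqrt{nB}+\mu^{4/5})\le-c'(nB+\mu)+n^\delta.$$

If the left side is at least $-AN$, then $nB+\mu\le CN$. This excludes $m>n$, since in that case $\mu\ge n^{1-\delta}$. So $\mu=m$, and B1 places $\theta$ in a fixed compact set.

PART (ii): $m>n^{1+\delta}$. By K2, the estimator is at most $m^{-2}$ outside a set whose measure tends to zero uniformly. Its $L_1$ distance from $f$ therefore tends to 2. Pinsker's inequality gives $-nD\le-n$ for large $n$.

For $\ell$ we count isolated observations, adapting the idea of Lemma 1.1(ii) of Chow, Geman and Wu. Fix $M=2^jn^{1+\delta}$ with $j\ge1$, and consider the kernels with $M/2<m\le M$. By K2 and K3, there are at most $M^C$ sets $E$, each of measure at most $C_\varepsilon M^{\varepsilon-1}$, such that each of these kernels is at most $5M^{-2}$ outside one of the sets.

Fix $E$, and call $l\ne i$ a neighbor of $i$ if $x_i-x_l\in E$. Given the earlier observations, the probability that $i$ has an earlier neighbor is at most $Cn|E|$. For small $\varepsilon$ and large $n$ this is at most $M^{-c}$. The same holds in reverse order. If more than half of the indices have a neighbor, then at least $n/4$ have an earlier one or at least $n/4$ have a later one. This event has probability at most $2^{n+1}M^{-cn/4}$.

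The sum of these probabilities over all $E$ and $j$ tends to zero. Outside the exceptional events,

$$L_\theta\le M^{n/2}(5M^{-2})^{n/2}=(5/M)^{n/2}.$$

Since $f$ is bounded below on $S$, it follows that $\ell\le-n$ for large $n$. $\square$

PROOF OF LEMMA 2. All bounds are uniform on the cube. Put $\rho=(N/n)^{1/2}\le n^{-\delta}$ and $\bar K=\sum_\gamma|\partial^\gamma K_\theta|$. Then $\bar K\le CN$ and $\int\bar K\le C$. Hence the $\theta$-derivatives of $f_\theta$ are bounded, and

$$|\partial^\gamma\kappa(x,y)|\le C\bar K(x-y).$$

Let $\boldsymbol\Delta(x)$ be the vector of all the $\partial^\gamma\Delta(x)$, and define $\boldsymbol\Delta^i(x)$ likewise. By Rosenthal's inequality, these vectors have $L_p$ norm at most $C_p\rho$.

Choose a smooth function $\psi$ of compact support that equals $\log(1+z)-z$ for $|z|\le\frac12$. By (5.8) and a polynomial grid of values of $\theta$, with probability tending to one $|\Delta^i(x)|\le\frac12$ for all $i$, $x$ and $\theta$. On that event, (5.5) becomes

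$$nD=nB-\sum_ju(x_j)-n\int_S\psi(\Delta)f,\qquad G=Y+Q+R, \tag{5.10}$$

where

$$R=\sum_i\psi(\Delta^i(x_i))-n\int_S\psi(\Delta)f.$$

We may therefore take (5.10) as the definition of $D$ and $G$.

By B2, (5.6) and the degeneracy of $\kappa_0$,

$$E(\partial^\gamma Y)^2+E\Big(\sum_j\partial^\gamma u(x_j)\Big)^2+E(\partial^\gamma Q)^2\le CN. \tag{5.11}$$

We claim that

$$E(\partial^\gamma R)^2=o(N). \tag{5.12}$$

By the chain rule, $\partial^\gamma\psi(\Delta)=\Psi(\boldsymbol\Delta)$. Here $\Psi$ and its gradient vanish at 0, and its second derivatives grow at most polynomially. Write

$$\partial^\gamma R=\sum_i\xi_i+\int_S\sum_i\{\Psi(\boldsymbol\Delta^i)-\Psi(\boldsymbol\Delta)\}f,\qquad\xi_i=\Psi(\boldsymbol\Delta^i(x_i))-\int_S\Psi(\boldsymbol\Delta^i)f.$$

In the integral the first-order Taylor terms cancel, because $\sum_i(\boldsymbol\Delta^i-\boldsymbol\Delta)=0$. Moreover

$$|\boldsymbol\Delta^i(x)-\boldsymbol\Delta(x)|\le C\{\bar K(x-x_i)+1+|\boldsymbol\Delta(x)|\}/n.$$

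So $\sum_i|\boldsymbol\Delta^i(x)-\boldsymbol\Delta(x)|^2\prec N/n$, and the integral is also $\prec N/n$.

For $\sum\xi_i$ we use a second moment argument in the manner of Rogers and Wagner (1978). Let $E_j$ denote integration over $x_j$ alone. Since $E_i\xi_i=0$,

$$E\xi_1\xi_2=E\{(\xi_1-E_2\xi_1)(\xi_2-E_1\xi_2)\}\le E(\xi_1-E_2\xi_1)^2.$$

Write $\boldsymbol\Delta^1(x_1)=X+\zeta$, where $\zeta$ is the summand contributed by $x_2$. Conditionally on $x_1$, the vectors $X$ and $\zeta$ are independent, with

$$\|X\|_p\le C_p\rho,\qquad|\zeta|\le C\rho^2,\qquad E|\zeta|^2\le CN/n^2.$$

The variable $\Psi(X)-E_1\Psi(X)$ does not involve $x_2$, so it approximates $\xi_1$ no better in mean square than $E_2\xi_1$ does. Therefore

$$E(\xi_1-E_2\xi_1)^2\le E\{\Psi(X+\zeta)-\Psi(X)\}^2\le C\rho^2N/n^2.$$

Since $E\xi_1^2\le C\rho^4$, we obtain $E(\sum_i\xi_i)^2\le C\rho^2N$. This proves (5.12).

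On a $k$-dimensional cube, the Sobolev space $W^{k+2,2}$ embeds compactly in $C^2$. So (5.11) and (5.12) give $\|G\|_{C^2}=O_P(\sqrt N)$.

We turn to $D$. Differentiating (5.1) and using B2 gives $|\partial^\gamma nB|\le CN$. Also $\|n\int\Psi(\boldsymbol\Delta)f\|_2\le Cn\rho^2=CN$. Together with (5.11), these show that $nD/N$ is bounded in probability in $W^{k+2,2}$, and hence tight in $C^2$. It is thus enough to find its limit at each fixed $\theta$.

Apply (5.9) with $\omega=\psi$. It shows that $n\int\psi(\Delta)f$ differs from its mean by $o_P(N)$. Since $|\psi(z)+z^2/2|\le C|z|^3$, that mean is

$$-\frac12\iint\kappa(x,y)^2f(x)f(y)\,dx\,dy+O(1+n\rho^3).$$

The mass of $\bar K$ concentrates at 0. So $f_\theta\to f$ and $\nabla f_\theta\to0$ boundedly, and uniformly away from any endpoints of $S$. It follows that the double integral is $Nv(\theta,\theta)+o(N)$. By B3 and (5.11), $nD(\theta)/N\to r(\theta)$ in probability. $\square$

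PROOF OF LEMMA 3. Fix $t\in\mathbb R^k$, and evaluate all derivatives at $\theta_0$. By (5.10) and (5.12),

$$t^T\nabla G/\sqrt N=\sum_jd_j+o_P(1),\qquad d_j=\alpha(x_j)+\sum_{i<j}g(x_i,x_j).$$

Here $\alpha$ is the centered version of $t^T\nabla\log f_\theta/\sqrt N$, and

$$g(x,y)=\frac{t^T\nabla\{\kappa_0(x,y)+\kappa_0(y,x)\}}{(n-1)\sqrt N}.$$

The $d_j$ are martingale differences, as in Hall's (1984) treatment of degenerate $U$-statistics. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices to show that $\sum Ed_j^4\to0$ and that the sum of the conditional variances tends to $t^T\Sigma t$ in probability.

By B3, $nE\alpha^2\to t^T\mathcal I(\theta_0)t$. Away from endpoints,

$$\nabla\kappa(x,y)=\nabla K_\theta(x-y)/f(x)+o(1)\bar K(x-y).$$

The function $\nabla u$ is bounded and $K_\theta$ is even. Consequently

$$\binom n2Eg(x_1,x_2)^2\to2|S|\int(t^T\nabla\varphi_\theta)^2.$$

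Hence $\sum Ed_j^2\to t^T\Sigma t$.

Let $\Gamma$ be the integral operator on $L_2(f)$ with kernel $g$. We have $|\alpha|\le C/\sqrt N$ and $|g(x,y)|\le C\{\bar K(x-y)+1\}/(n\sqrt N)$. Therefore

$$\sup|g|\le\frac{C\sqrt N}n,\qquad\sup_x\int g(x,y)^2f(y)\,dy\le\frac C{n^2},\qquad\|\Gamma\|\le\frac C{n\sqrt N},$$

the last by Schur's test. These bounds give $\sum Ed_j^4\le C(1/N+1/n+N/n^2)\to0$.

Put $g_2(x,y)=\int g(x,z)g(y,z)f(z)\,dz$. The sum of the conditional variances is

$$nE\alpha^2+2\sum_i(n-i)\Gamma\alpha(x_i)+\sum_i(n-i)g_2(x_i,x_i)+2\sum_{i<l}(n-l)g_2(x_i,x_l).$$

The kernel $g_2$ is degenerate, so the variances of the three random terms are at most

$$Cn^3\|\Gamma\|^2E\alpha^2\le C/N,\qquad Cn^3n^{-4}=C/n,\qquad Cn^4\|\Gamma\|^2Eg^2\le C/N.$$

All three tend to zero. This proves the lemma, and completes the proofs of the theorems. $\square$
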